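# A nonconvex Clarke subdifferential applied to inverse functions and Fermat rules: the threshold at dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract**
Durea and Strugariu defined the Clarke subdifferential of a set-valued map through the linear selections of a directional derivative that is never convexified. We determine the reach of this construction for Lipschitz vector functions. If at most two components of a Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ fail to be strictly differentiable at a point, then $f$ has a local Lipschitz inverse there if and only if all linear selections of its derivative are invertible. In the plane, this is a necessary and sufficient form of Clarke's inverse function theorem. For $n\ge3$, no generalized Jacobian that commutes with the addition of linear maps gives such a criterion, even for piecewise linear maps. The Fermat rule has the same threshold. If $Y$ is a normed space ordered by a closed convex pointed solid cone, the rule holds for this subdifferential at the weak minima of all $Y$-valued Lipschitz functions on normed spaces if and only if $\dim Y\le2$.

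**Keywords** Clarke subdifferential · Linear selections · Inverse function theorem · Fermat rule · Set optimization

**Mathematics Subject Classification** 49J52 · 26B10 · 54C60 · 90C46

## 1 Introduction

In order to write optimality conditions in set optimization, Durea and Strugariu [6], continuing [1], proposed a uniform way to build subdifferentials: one defines a set-valued directional derivative and collects the bounded linear operators that select it. They gave Fermat rules for maps with values in $\mathbb R$ and asked how far their method can be taken. Their Fréchet subdifferential and its limiting version were developed in [5]. Here we study their Clarke subdifferential $\partial^C$, which raises difficulties already for single-valued maps.

For a Lipschitz function $f$, the derivative behind $\partial^C$ is the set of limits of difference quotients considered by Thibault [21]. We denote by $Jf(\bar x)$ the set of its linear selections. In finite dimensions, convexifying the derivative first would lead to Sweetser's plenary hull of the Clarke Jacobian [20] and to Ioffe's fans [10]. Without convexification, separation arguments are not available. It is then unclear whether $Jf(\bar x)$ has enough elements to detect a minimum or a failure of invertibility.

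This is related to an older issue. Clarke's inverse function theorem [2] asks that every matrix of the generalized Jacobian be invertible, a condition that is sufficient but not necessary. Kummer [14] obtained a necessary and sufficient condition by giving up matrices: Thibault's derivative must not contain zero in any nonzero direction. For semismooth maps there are exact criteria that add a topological index to the matrix condition [8, 17]. Warga's derivate containers [22] need not be convex, but they depend on a choice of smooth approximations. One may therefore ask whether some generalized Jacobian makes Clarke's statement an equivalence. We are not aware of an earlier answer.

Our main results are the following.

- Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz around $\bar x$, with all but at most two components strictly differentiable at $\bar x$. Then $f$ has a local Lipschitz inverse if and only if every element of $Jf(\bar x)$ is invertible (Theorem 4.3). For $n\le 2$ this covers all Lipschitz maps.
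- For $n\geq3$, no generalized Jacobian that commutes with the addition of linear maps characterizes local Lipschitz invertibility in this way, even among piecewise linear maps (Theorem 5.3).
- Let $Y$ be ordered by a closed convex pointed solid cone. The Fermat rule for $\partial^C$ holds for all $Y$-valued Lipschitz functions on all normed spaces if and only if $\dim Y\le2$ (Theorem 6.2).

The paper proceeds as follows. The second section fixes the notation and collects the tools we need. The third section proves a mean value property for chords of level sets and derives a chain rule from it. Averages of Jacobians were used by Imbert [9] to describe the Clarke Jacobian, and the degree of a map that is injective on the boundary is a known tool in nonlinear elasticity (see [12]). We combine the two on a filled sublevel set, and this removes the convex hull. Section 4 treats openness and invertibility, using a theorem of Johnson, Lindenstrauss, Preiss and Schechtman [11] on planar Lipschitz quotients. The fifth section obtains the negative results from one piecewise linear map built on a pentagon. Section 6 deals with the Fermat rule, and the last section lists some open questions.

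## 2 Preliminaries and auxiliary results

Throughout, $X$ and $Y$ are nonzero real normed spaces. We write $B(x,r)$, $D(x,r)$ and $S(x,r)$ for open balls, closed balls and spheres, $\operatorname{cl}$ and $\operatorname{bd}$ for closure and boundary, $|\cdot|$ for Euclidean norms, and $\operatorname{vol}$ for Lebesgue measure. We identify $\mathbb R^2$ with $\mathbb C$, but "linear" always means real linear. The cone $K\subset Y$ is closed, convex and pointed, with dual cone $K^+$. For $F:X\rightrightarrows Y$ we put $\operatorname{Epi}F(x)=F(x)+K$.

**Definition 2.1** ([6, Section 5]) Let $F:X\rightrightarrows Y$ and $\bar x,u\in X$. A vector $v$ belongs to $D^C_+F(\bar x)(u)$ if for every $\varepsilon>0$ there are $(t_k)\downarrow0$ and $(x_k)\to\bar x$ such that
$$F(x_k+t_ku)\subset F(x_k)+t_kv+t_kB(0,\varepsilon),\quad\forall k.$$
The Clarke subdifferential of $F$ at $\bar x$ is
$$\partial^CF(\bar x)=\{T\in\mathcal L(X,Y)\mid Tu\in D^C_+\operatorname{Epi}F(\bar x)(u),\ \forall u\in X\}.$$

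For a function $f:X\to Y$ we shorten $D^C_+f$ to $D^Cf$ and put $\Delta_tf(x;u)=t^{-1}(f(x+tu)-f(x))$. Then
$$D^Cf(\bar x)(u)=\bigcap_{\delta>0}\operatorname{cl}\{\Delta_tf(x;u)\mid x\in B(\bar x,\delta),\ 0<t<\delta\}.\tag{2.1}$$

**Definition 2.2** Let $f$ be Lipschitz around $\bar x$. We put
$$Jf(\bar x)=\{T\in\mathcal L(X,Y)\mid Tu\in D^Cf(\bar x)(u),\ \forall u\in X\}.$$
The *nonsmooth rank* of $f$ at $\bar x$ is the dimension of
$$E=\operatorname{span}\{v-v'\mid v,v'\in D^Cf(\bar x)(u),\ u\in X\}.$$

**Remark 2.3** One has $Jf(\bar x)\subset\partial^Cf(\bar x)$, with equality for $K=\{0\}$. Moreover, $J(f+A)(\bar x)=Jf(\bar x)+A$ for $A\in\mathcal L(X,Y)$. If $Y=\mathbb R^m$ and all but $r$ components of $f$ are strictly differentiable at $\bar x$, then the nonsmooth rank is at most $r$.

The next notion is a weaker substitute for membership in $Jf(\bar x)$.

**Definition 2.4** Let $L$ be a subspace of $X$, $y^*\in Y^*$ and $T\in\mathcal L(L,Y)$. The pair $(y^*,T)$ is *matched at $x$ on $L$* if for all $u\in L$ and $z^*\in Y^*$ there is $v\in D^Cf(x)(u)$ such that
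$$y^*(v)=y^*(Tu)\quad\text{and}\quad z^*(v)=z^*(Tu).$$
We omit $L$ when $L=X$.

We reach infinite dimensional domains through their finite dimensional subspaces, as in [16].

**Lemma 2.5** *Let $Y$ be finite dimensional and let $f$ be $M$-Lipschitz on an open neighborhood $U$ of $\bar x$.*

(i) *The set $\{(x,u,v)\mid v\in D^Cf(x)(u)\}$ is closed in $U\times X\times Y$. For $x\in U$, the set $D^Cf(x)(u)$ is a nonempty subset of $D(0,M\|u\|)$, and $D^Cf(x)(\lambda u)=\lambda D^Cf(x)(u)$ for all $\lambda\in\mathbb R$.*

(ii) *Let $(y_i^*,T_i)$ be a net of pairs matched at $x_i$ on $L_i$. Suppose that $x_i\to\bar x$, that $(y_i^*)$ is bounded, and that every $u\in X$ eventually belongs to $L_i$. Then a subnet converges pointwise to a pair matched at $\bar x$.*

(iii) *$Jf(\bar x)$ is nonempty and compact for pointwise convergence.*

(iv) *If the nonsmooth rank at $\bar x$ is at most two and $(y^*,T)$ is matched at $\bar x$, then $y^*\circ T=y^*\circ T'$ for some $T'\in Jf(\bar x)$.*

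*Proof* (i) This follows from (2.1) and the relations
$$\|\Delta_tf(x;u)-\Delta_tf(x;u')\|\le M\|u-u'\|,\qquad\Delta_tf(x;-u)=-\Delta_tf(x-tu;u).$$

(ii) Definition 2.4 gives $\|T_i\|\le M$ eventually. Put $T_iu=0$ for $u\notin L_i$. By the compactness of $\prod_{u\in X}D(0,M\|u\|)$, a subnet of $(y^*_i,T_i)$ converges pointwise to some $(y^*,T)$, and $T$ is linear and bounded. For fixed $u$ and $z^*$, the vectors $v_i$ from Definition 2.4 have a cluster point. By (i), it has the required properties.

(iii) Let $L$ be a finite dimensional subspace and let $\varepsilon>0$. By Rademacher's theorem, $f|_{\bar x+L}$ has a derivative $T_{L,\varepsilon}$ at some $x\in B(\bar x,\varepsilon)$. Clearly $T_{L,\varepsilon}u\in D^Cf(x)(u)$ for $u\in L$. Direct the pairs $(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$, and argue as in (ii). Compactness follows from (i) and Tychonoff's theorem.

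(iv) Take $T_0\in Jf(\bar x)$, so that $D^Cf(\bar x)(u)\subset T_0u+E$ for all $u$. Using in Definition 2.4 all functionals $z^*$ that vanish on $E$, we get $Tu\in T_0u+E$. If $y^*$ vanishes on $E$, take $T'=T_0$. Otherwise, choose $z^*$ with $E\cap\ker y^*\cap\ker z^*=\{0\}$. For the corresponding $v$, the vector $v-Tu$ lies in this intersection. Hence $T\in Jf(\bar x)$. □

For a locally Lipschitz real function $\varphi$, we denote by $\widehat\partial\varphi$ the Fréchet subdifferential and by $\partial\varphi$ the Mordukhovich subdifferential [15]. Thus $x^*\in\partial\varphi(\bar x)$ if there are $(x_k)\to\bar x$, $(\varepsilon_k)\downarrow0$ and $(x_k^*)\to x^*$ weakly$^*$ such that
$$\liminf_{x\to x_k}\frac{\varphi(x)-\varphi(x_k)-x_k^*(x-x_k)}{\|x-x_k\|}\ge-\varepsilon_k .$$
In finite dimensions one can take $\varepsilon_k=0$, the map $\partial\varphi$ has closed graph, and for locally Lipschitz data
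$$\partial(\varphi_1+\varphi_2)(x)\subset\partial\varphi_1(x)+\partial\varphi_2(x),\qquad\partial(\varphi\circ f)(x)\subset\bigcup_{y^*\in\partial\varphi(f(x))}\partial(y^*\circ f)(x);\tag{2.2}$$
see [19, Corollary 10.9 and Theorem 10.49]. We also need the following result.

**Theorem 2.6** ([11]) *Let $\psi:\mathbb C\to\mathbb C$ be Lipschitz. Suppose that, for some $\sigma>0$, one has $D(\psi(z),\sigma r)\subset\psi(D(z,r))$ for all $z\in\mathbb C$ and $r>0$. Then $\psi=P\circ\eta$, where $\eta$ is a homeomorphism of $\mathbb C$ and $P$ is a nonconstant complex polynomial.*

## 3 Chords of level sets and a chain rule

The next lemma provides, in every direction, a single chord along which the slopes of two functions are both prescribed.

**Lemma 3.1** *Let $h$ be continuous on $D(0,r)\subset\mathbb R^n$, with $h(0)<\min_{S(0,r)}h$. Then there is a nonempty open set $\Omega$ such that $\operatorname{cl}\Omega\subset B(0,r)$, the function $h$ is constant on $\operatorname{bd}\Omega$, and the following holds. For every Lipschitz $g:D(0,r)\to\mathbb R$ and every $u\ne0$, there are $x$ and $t>0$ with*
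$$x,\ x+tu\in\operatorname{bd}\Omega,\qquad\Delta_tg(x;u)=\frac1{\operatorname{vol}\Omega}\int_\Omega\langle\nabla g,u\rangle .$$

*Proof* For $h(0)<c<\min_{S(0,r)}h$, let $U_c$ be the component of $\{h<c\}$ that contains $0$. It is open, $\operatorname{cl}U_c\subset B(0,r)$, and $h=c$ on $\operatorname{bd}U_c$. If $n=1$, the interval $U_c$ has the required property. Suppose from now on that $n\ge2$.

Let $W_c$ be the unbounded component of $\mathbb R^n\setminus\operatorname{cl}U_c$, and put $Z_c=\operatorname{bd}W_c\subset\operatorname{bd}U_c$. Then $W_c$ contains $\mathbb R^n\setminus B(0,r)$ and is a component of $\mathbb R^n\setminus Z_c$. Let $\Omega_c$ be the component of $\mathbb R^n\setminus Z_c$ that contains $U_c$. From
$$\operatorname{bd}\Omega_c\subset Z_c\subset\operatorname{cl}U_c\subset\operatorname{cl}\Omega_c$$
we get $\operatorname{bd}\Omega_c=Z_c$.

The compact set $C_c=\mathbb R^n\setminus W_c$ is connected, being the union of $\operatorname{cl}U_c$ and the bounded components of its complement. Let $c<c'$. The unbounded connected set $\operatorname{cl}W_{c'}$ misses $U_{c'}\supset\operatorname{cl}U_c$, so it lies in $W_c$. Hence $C_c$ misses $Z_{c'}$, and therefore $C_c\subset\Omega_{c'}$.

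It follows that the compact sets $C_c\setminus\Omega_c$ are pairwise disjoint. We fix $c$ for which this set has measure zero, and we drop the index. Then $\operatorname{vol}Z=0$, and $\Omega$ and $W$ are the only components of $\mathbb R^n\setminus Z$.

Now consider $g$ and $u$. We may suppose that $|u|=1$ and, after subtracting a linear function, that $\int_\Omega\nabla g=0$. Put
$$H(x)=x-\langle x,u\rangle u+g(x)u,\qquad\text{so that}\quad\det\nabla H=\langle\nabla g,u\rangle\ \text{ a.e.}$$
If $H(x)=H(x')$, then $x'-x$ is parallel to $u$ and $g(x)=g(x')$. So it suffices to show that $H$ is not injective on $Z$.

Suppose that it is. Homeomorphic compact subsets of $\mathbb R^n$ have the same number of complementary components [4, Theorem 5.2]. Hence $\mathbb R^n\setminus H(Z)$ has exactly one bounded component $\Omega'$. Let $\widetilde H:\mathbb R^n\to\mathbb R^n$ be a continuous extension of $(H|_Z)^{-1}$. The product formula for the Brouwer degree [4, Theorem 5.1] gives
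$$1=\deg(\widetilde H\circ H,\Omega,0)=\deg(H,\Omega,y)\,\deg(\widetilde H,\Omega',0),\quad\forall y\in\Omega'.$$
Thus $\deg(H,\Omega,\cdot)$ is constant and equal to $\pm1$ on $\Omega'$, while it vanishes on the unbounded component. Since $H$ is Lipschitz and $\operatorname{vol}Z=0$, the change of variables formula with degree [7, Chapter 5] yields
$$0=\int_\Omega\det\nabla H=\int_{\mathbb R^n}\deg(H,\Omega,y)\,dy=\pm\operatorname{vol}\Omega',$$
a contradiction. □

**Proposition 3.2** *Let $Y$ and $L\subset X$ be finite dimensional. Let $f:X\to Y$ be Lipschitz around $x$, let $\varphi:Y\to\mathbb R$ be Lipschitz around $f(x)$, and let $x^*\in X^*$ and $\sigma\ge0$. Suppose that*
$$w\mapsto\varphi(f(x+w))-x^*(w)+\sigma\|w\|$$
*has a local minimum on $L$ at $0$. Then there is a pair $(y^*,T)$, matched at $x$ on $L$, such that*
$$y^*\in\partial\varphi(f(x)),\qquad\|y^*\circ T-x^*|_L\|\le\sigma .$$

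*Proof* Put $f_L(w)=f(x+w)$ for $w\in L$. By (2.2), there are $y^*\in\partial\varphi(f(x))$ and $\xi\in\partial(y^*\circ f_L)(0)$ with $\|\xi-x^*|_L\|\le\sigma$. Fix a Euclidean norm on $L$ and a small $\varepsilon>0$. There is $w_0$ with $|w_0|<\varepsilon$ such that $\widehat\partial(y^*\circ f_L)(w_0)$ contains an element at distance less than $\varepsilon$ from $\xi$. Consequently,
$$h(w)=y^*(f_L(w))-\xi(w)+\varepsilon|w-w_0|$$
has a strict local minimum at $w_0$. Apply Lemma 3.1 on a ball centered at $w_0$ of radius less than $\varepsilon$, and put
$$T_\varepsilon=\frac1{\operatorname{vol}\Omega}\int_\Omega\nabla f_L\in\mathcal L(L,Y).$$

Let $u\in L\setminus\{0\}$ and $z^*\in Y^*$. With $g=z^*\circ f_L$, the lemma gives a quotient $v_\varepsilon=\Delta_tf(x+w;u)$ such that $|w|<2\varepsilon$, $t|u|<2\varepsilon$ and
$$z^*(v_\varepsilon)=z^*(T_\varepsilon u),\qquad|y^*(v_\varepsilon)-\xi(u)|\le\varepsilon|u|.$$
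The inequality comes from $h(w+tu)=h(w)$.

The operators $T_\varepsilon$ are uniformly bounded and do not depend on $u$ or $z^*$. Let $T$ be their limit along a sequence $(\varepsilon_k)\downarrow0$. Any cluster point $v$ of $(v_{\varepsilon_k})$ belongs to $D^Cf(x)(u)$ and satisfies $z^*(v)=z^*(Tu)$ and $y^*(v)=\xi(u)$. The choice $z^*=y^*$ shows that $y^*\circ T=\xi$, and the conclusion follows. □

**Theorem 3.3** *Let $Y$ be finite dimensional, let $f:X\to Y$ be Lipschitz around $\bar x$, and let $\varphi:Y\to\mathbb R$ be Lipschitz around $f(\bar x)$. Then every $x^*\in\partial(\varphi\circ f)(\bar x)$ equals $y^*\circ T$ for a pair matched at $\bar x$ with $y^*\in\partial\varphi(f(\bar x))$. If the nonsmooth rank of $f$ at $\bar x$ is at most two, or if $\dim X=1$, then*
$$\partial(\varphi\circ f)(\bar x)\subset\{y^*\circ T\mid y^*\in\partial\varphi(f(\bar x)),\ T\in Jf(\bar x)\}.\tag{3.1}$$

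*Proof* Let $L$ be a finite dimensional subspace and let $\varepsilon>0$. Weak$^*$ convergence implies norm convergence of the restrictions to $L$. Hence the definition of $\partial$ gives $x\in B(\bar x,\varepsilon)$ at which Proposition 3.2 applies with $\sigma=\varepsilon$. The resulting net, indexed by $(L,\varepsilon)$, satisfies the assumptions of Lemma 2.5 (ii). Since $\partial\varphi$ has closed graph, the first assertion follows.

For nonsmooth rank at most two, (3.1) follows from Lemma 2.5 (iv). If $X=\mathbb Ru$, choose $v\in D^Cf(\bar x)(u)$ with $y^*(v)=x^*(u)$. The operator $\lambda u\mapsto\lambda v$ belongs to $Jf(\bar x)$ by Lemma 2.5 (i). □

## 4 Openness and Lipschitz invertibility

We begin with an open mapping theorem. Its counterpart for the Clarke Jacobian is due to Pourciau [18].

**Theorem 4.1** *Let $X$ be a Banach space and let $Y$ be finite dimensional. Let $f:X\to Y$ be Lipschitz around $\bar x$, with nonsmooth rank at most two at $\bar x$. If every $T\in Jf(\bar x)$ is surjective, then*
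$$\mu:=\inf\{\|y^*\circ T\|\mid T\in Jf(\bar x),\ \|y^*\|=1\}>0,$$
*and for every $\sigma\in(0,\mu)$ there is $\delta>0$ such that*
$$B(f(x),\sigma r)\subset f(B(x,r)),\quad\forall x\in B(\bar x,\delta),\ \forall r\in(0,\delta).\tag{4.1}$$

*Proof* By Lemma 2.5 (iii) and lower semicontinuity, the infimum is attained. So $\mu>0$.

If (4.1) fails for every $\delta$, there are $(x_k)\to\bar x$, $(r_k)\downarrow0$ and $y_k\notin f(B(x_k,r_k))$ with $\|f(x_k)-y_k\|<\sigma r_k$. Ekeland's principle on $D(x_k,r_k)$ gives $x'_k\in B(x_k,r_k)$ which is a local minimum of
$$\|f(\cdot)-y_k\|+\sigma\|\cdot-x'_k\|.$$
Since $f(x'_k)\ne y_k$, all subgradients of $\|\cdot-y_k\|$ at $f(x'_k)$ have norm one.

Apply Proposition 3.2 with $x^*=0$ for each finite dimensional $L$ and each large $k$, and then apply Lemma 2.5 (ii) and (iv). We obtain $T\in Jf(\bar x)$ and $y^*$ with $\|y^*\|=1$ and $\|y^*\circ T\|\le\sigma$, a contradiction. □

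An open map may still have branch points. To detect them we need a second result on chords.

**Lemma 4.2** *Let $\theta:\mathbb C\to\mathbb C$ be continuous, with $\theta^{-1}(0)=\{0\}$. Suppose that its winding number on the unit circle is $\pm d$, where $d\ge2$. Then for every $u\ne0$ there are $z\in\mathbb C$ and $t>0$ with $\theta(z+tu)=\theta(z)$.*

*Proof* By the lifting criterion, $\theta=\rho^d$ for a continuous $\rho:\mathbb C\to\mathbb C$ that vanishes only at $0$ and has winding number $\pm1$. Put $\omega=e^{2\pi i/d}$ and
$$\Theta(s,s',\tau)=\rho((s+i\tau)u)-\omega\,\rho((s'+i\tau)u),\qquad(s,s',\tau)\in\mathbb R^3 .$$
Suppose that $\theta$ is injective on every line parallel to $u$. At a zero of $\Theta$, taking $d$-th powers gives $s=s'$, and then $\omega\ne1$ gives $s=\tau=0$.

Thus $\Theta$ does not vanish on the simply connected set $\mathbb R^3\setminus\{0\}$, and it has winding number zero along every loop in that set. But on the plane $s=s'$ it equals $(1-\omega)\rho((s+i\tau)u)$, whose winding number is $\pm1$. This is a contradiction. □

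We call $f$ *Lipschitz invertible at $\bar x$* if it maps a neighborhood of $\bar x$ bijectively onto a neighborhood of $f(\bar x)$ and the inverse is Lipschitz.

**Theorem 4.3** *Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz around $\bar x$, with nonsmooth rank at most two at $\bar x$. Then $f$ is Lipschitz invertible at $\bar x$ if and only if every $T\in Jf(\bar x)$ is invertible. In this case, the infimum of the Lipschitz constants of the local inverses is $\max_{T\in Jf(\bar x)}\|T^{-1}\|$.*

*Proof* If a local inverse is $\kappa$-Lipschitz, then $|u|\le\kappa|v|$ whenever $v\in D^Cf(\bar x)(u)$. Hence every $T\in Jf(\bar x)$ is invertible and $\|T^{-1}\|\le\kappa$.

Conversely, suppose that all elements of $Jf(\bar x)$ are invertible. Theorem 4.1 applies, with $\mu^{-1}=\max\|T^{-1}\|$. If $f$ is injective near $\bar x$, then (4.1) shows that the inverse is $\sigma^{-1}$-Lipschitz near $f(\bar x)$, for every $\sigma\in(0,\mu)$. So only local injectivity remains to be proved.

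For $n=1$, a continuous open function on an interval is injective. Let $n\ge2$ and suppose that $f$ is injective on no neighborhood of $\bar x$. We construct a singular element of $Jf(\bar x)$.

*Step 1: a compact family of limit maps.* Replacing $f$ by $T_0^{-1}\circ f$ with $T_0\in Jf(\bar x)$, we may suppose that the identity belongs to $Jf(\bar x)$. In suitable orthogonal coordinates $(p,z)\in\mathbb R^{n-2}\times\mathbb C$ we then have
$$D^Cf(\bar x)(u)\subset u+(\{0\}\times\mathbb C),\quad\forall u.\tag{4.2}$$
Let $M$ be a Lipschitz constant of this map around $\bar x$, and let $\sigma>0$ satisfy (4.1) for it. Denote by $\mathcal B$ the set of maps $\psi:\mathbb R^n\to\mathbb R^n$ such that $\psi(0)=0$ and
$$\psi(a')-\psi(a)\in D^Cf(\bar x)(a'-a),\qquad D(\psi(a),\sigma r)\subset\psi(D(a,r))\tag{4.3}$$
for all $a,a'$ and all $r>0$.

These maps are $M$-Lipschitz, and both conditions pass to locally uniform limits. Hence $\mathcal B$ is compact for locally uniform convergence. It is also invariant under the *rescalings* $\psi\mapsto\Delta_s\psi(a;\cdot)$, where $a\in\mathbb R^n$ and $s>0$.

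Take $x_k\ne x'_k$ tending to $\bar x$ with $f(x_k)=f(x_k')$, and put $t_k=|x_k-x'_k|$. A subsequence of $\Delta_{t_k}f(x_k;\cdot)$ converges locally uniformly. By (2.1) and (4.1), the limit belongs to $\mathcal B$. It vanishes at a unit vector, so it is not injective.

By (4.2), every $\psi\in\mathcal B$ has the form $\psi(p,z)=(p,\psi_p(z))$. By (4.3), each $\psi_p$ satisfies the assumptions of Theorem 2.6, and
$$\sigma\operatorname{dist}(z,\psi_p^{-1}(w))\le|\psi_p(z)-w|,\quad\forall z,w\in\mathbb C.\tag{4.4}$$
Write $\psi_p=P_p\circ\eta_p$ as in that theorem. The degree of $P_p$ is the absolute value of the winding number of $\psi_p$ on large circles. It does not depend on $p$, because $\psi_p$ is proper and $\psi_p-\psi_{p'}$ is bounded. Denote it by $d(\psi)$.

The noninjective map found above has $d(\psi)\ge2$. From now on we fix $\psi\in\mathcal B$ for which $d:=d(\psi)$ is as small as possible subject to $d\ge2$.

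*Step 2: each slice has one branch point.* Fix $p$. Let $\eta_p(c)$ be a critical point of $P_p$, at which $P_p$ takes its value with multiplicity $m\in\{2,\dots,d\}$. The fibers are finite, so (4.4) gives $|\psi_p(z)-\psi_p(c)|\ge\sigma|z-c|$ for $z$ near $c$.

Let $\chi\in\mathcal B$ be a limit of rescalings of $\psi$ at $(p,c)$ with $s\downarrow0$. Then $|\chi_0(z)|\ge\sigma|z|$ for all $z$, and $\chi_0$ has winding number $\pm m$ on the unit circle. Hence $d(\chi)=m$, and minimality forces $m=d$.

Thus $c=c(p)$ is unique, and it is the only preimage of $b(p):=\psi_p(c(p))$. By (4.4),
$$\sigma|z-c(p)|\le|\psi_p(z)-b(p)|\le M|z-c(p)|,\quad\forall p,z.\tag{4.5}$$

*Step 3: the functions $c$ and $b$ are Lipschitz.* It suffices to consider $c$. Suppose that
$$s_k:=|c(p_k)-c(p'_k)|>k|p_k-p'_k|,\quad\forall k.$$
Rescale $\psi$ at $(p_k,c(p_k))$ with parameter $s_k$. Along a subsequence, the rescalings converge to some $\chi\in\mathcal B$, and $(c(p'_k)-c(p_k))/s_k$ converges to a unit vector $e$. From (4.5) we get $d(\chi)=d$ and
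$$|\chi_0(z)|\ge\sigma|z|,\qquad|\chi_0(z)-\chi_0(e)|\ge\sigma|z-e|,\quad\forall z.$$
So a polynomial of degree $d\ge2$ has two distinct one-point fibers. Its derivative then has two zeros of order $d-1$, which is impossible.

*Step 4: a singular selection.* By Rademacher's theorem, $c$ and $b$ have derivatives $\gamma$ and $\beta$ at some point $p_0$. (For $n=2$, take $p_0=0$ and $\gamma=\beta=0$.) Let $\chi\in\mathcal B$ be a limit of rescalings of $\psi$ at $(p_0,c(p_0))$ with $s\downarrow0$, and put
$$T(p,z)=(p,\beta p),\qquad\theta(p,z)=\chi_p(z)-\beta p .$$
Then $\chi-T=(0,\theta)$. By (4.5), $\theta$ vanishes exactly on the subspace $V=\{(p,\gamma p)\mid p\in\mathbb R^{n-2}\}$, and $\theta(0,\cdot)$ has winding number $\pm d$.

If $u\in V$, then $Tu=\chi(u)-\chi(0)\in D^Cf(\bar x)(u)$.

If $u\notin V$, write $u=(0,z_0)+\lambda(z_0)$, where $z_0\ne0$ and $\lambda:\mathbb C\to V$ is linear. The maps
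$$z\mapsto\theta((0,z)+\tau\lambda(z)),\qquad\tau\in[0,1],$$
vanish only at $0$, so they all have winding number $\pm d$. Apply Lemma 4.2 to the map with $\tau=1$ and to the direction $z_0$. It gives $a\in\mathbb R^n$ and $t>0$ with $\theta(a+tu)=\theta(a)$. Hence
$$Tu=\Delta_t\chi(a;u)\in D^Cf(\bar x)(u).$$

Therefore $T\in Jf(\bar x)$. Since $T$ vanishes on $\{0\}\times\mathbb C$, we have reached a contradiction. □

**Example 4.4** By the mean value theorem [3, Proposition 2.6.5], every element of $D^Cf(\bar x)(u)$ has the form $Au$ with $A$ in the Clarke Jacobian. So Clarke's hypothesis implies that all elements of $Jf(\bar x)$ are invertible.

The converse fails. The map $f(z)=ze^{i\log|z|}$, $f(0)=0$, is Lipschitz and has the Lipschitz inverse $z\mapsto ze^{-i\log|z|}$. Hence $Jf(0)$ consists of invertible matrices. However, $\nabla f(e^{-\pi}z)=-\nabla f(z)$ for $z\ne0$, so the Clarke Jacobian at $0$ contains the zero matrix.

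## 5 The case of three nonsmooth components

Let $\zeta=e^{2\pi i/5}$, let $(e_j)$ be the canonical basis of $\mathbb R^5$, indexed modulo $5$, and put
$$\Sigma=\bigcup_j\{\alpha e_j+\alpha'e_{j+1}\mid\alpha,\alpha'\ge0\}.$$
Every $z\in\mathbb C$ equals $\sum_j\lambda_j\zeta^j$ for a unique $\lambda\in\Sigma$. Define
$$g(z)=\sum_j\lambda_j\zeta^{2j},\qquad h(z)=\sum_j\lambda_j,\qquad\Phi=(g,h):\mathbb C\to\mathbb C\times\mathbb R .$$
The map $\Phi$ is continuous, piecewise linear and positively homogeneous, and $h\ge0$. The map $g$ is a double cover of the plane with five pieces, of the kind familiar from the study of piecewise affine bijections (compare [13]). It is not injective, since
$$g(1+\zeta)=1+\zeta^2=g\big(2\cos(2\pi/5)\,\zeta^3\big).\tag{5.1}$$

The discrete Fourier transform $\Lambda w=(\sum w_j\zeta^j,\sum w_j\zeta^{2j},\sum w_j)$ is an isomorphism from $\mathbb R^5$ onto $\mathbb C\times\mathbb C\times\mathbb R$. If $\Lambda w=(u,v,s)$, then
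$$5w_j=s+2\operatorname{Re}(u\zeta^{-j}+v\zeta^{-2j}).\tag{5.2}$$

A vector belongs to $\Sigma-\Sigma$ exactly when both its positive part and its negative part belong to $\Sigma$. Thus
$$\Gamma:=\Sigma-\Sigma=\{w\in\mathbb R^5\mid w_jw_{j+2}\le0,\ \forall j\}.$$
The graph of $\Phi$ is $\Lambda\Sigma$. By homogeneity, every difference quotient of $\Phi$ also occurs on arbitrarily short chords arbitrarily close to $0$. Since $\Gamma$ is closed, the graph of $D^C\Phi(0)$ is $\Lambda\Gamma$.

**Lemma 5.1** *The following assertions hold.*

(i) *If $(R,a)\in J\Phi(0)$, where $R:\mathbb C\to\mathbb C$ and $a:\mathbb C\to\mathbb R$ are linear, then $\det R>0$ and $a\ne0$.*

(ii) *If $(v,s),(v',s')\in D^C\Phi(0)(u)$, then $|s-s'|\le2|v-v'|$.*

(iii) *For every $w\in\mathbb R^5\setminus\Gamma$ there is a linear map $\pi_0:\mathbb R^5\to\mathbb C$ with $\pi_0w=0$ and $\Gamma\cap\ker\pi_0=\{0\}$.*

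*Proof* (i) The graph of $(R,a)$ is $\Lambda W$ for a two-dimensional subspace $W\subset\Gamma$. Regard the coordinates $w_j$ as linear functionals on $W$. Since $w_jw_{j+2}\le0$, some convex combination of $w_j$ and $w_{j+2}$ vanishes identically on $W$.

Join each index $j$ to $j\pm2$, which gives a cycle of length five. Let $N$ be the set of indices whose functionals are nonzero. Joined elements of $N$ have proportional functionals. Since $\dim W=2$, the set $N$ is disconnected in this cycle. It therefore has at most three elements, and one of them, say $j$, is isolated.

On $W$ we thus have $w_{j\pm2}=0$ and $\tau w_{j-1}+(1-\tau)w_{j+1}=0$ for some $\tau\in[0,1]$. Consequently,
$$W=\operatorname{span}\{e_j,\ \tau e_{j+1}-(1-\tau)e_{j-1}\}.$$
Applying $\Lambda$, we get $a(\zeta^j)=1$, $R\zeta^j=\zeta^{2j}$ and
$$R\big(\zeta^j(\tau\zeta-(1-\tau)\zeta^{-1})\big)=\zeta^{2j}\big(\tau\zeta^2-(1-\tau)\zeta^{-2}\big).$$
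Hence $\det R=\sin(4\pi/5)/\sin(2\pi/5)>0$.

(ii) Let $w,w'\in\Gamma$ correspond to $(u,v,s)$ and $(u,v',s')$. At least three indices satisfy $w_j\le0$, and at least three satisfy $w'_j\ge0$. So $w_j\le w'_j$ for some $j$, and (5.2) gives $s-s'\le2|v-v'|$. We conclude by symmetry.

(iii) After a cyclic shift and a change of sign, we have $w_0,w_2>0$. For $r>0$ put
$$v_1=i,\quad v_3=-1-i,\quad v_4=1-i,\quad v_0=\frac r{w_0},\quad v_2=-\frac{r+w_1v_1+w_3v_3+w_4v_4}{w_2},$$
and define $\pi_0e_j=v_j$. Then $\pi_0w=0$. As $r\to\infty$, the arguments of $v_0,\dots,v_4$ tend to $0,\ \pi/2,\ \pi,\ 5\pi/4,\ 7\pi/4$. For large $r$, the five sectors spanned by consecutive vectors therefore tile the plane. So $\pi_0$ is injective on $\Sigma$, which means that $\Gamma\cap\ker\pi_0=\{0\}$. □

For $n\ge3$, define on $\mathbb R^n=\mathbb C\times\mathbb R\times\mathbb R^{n-3}$ the piecewise linear map
$$f_n(z,t,y)=(g(z),\,t+h(z),\,y).$$

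**Proposition 5.2** *The bound two on the nonsmooth rank cannot be replaced by three in (3.1), in Theorem 4.1 or in Theorem 4.3. More precisely:*

(i) *$0\in\partial h(0)$, but no element of $J\Phi(0)$ has last component zero;*

(ii) *the map $f(z,w)=(w+g(z),h(z))$ from $\mathbb C^2$ to $\mathbb C\times\mathbb R$ is not open at $0$, but all elements of $Jf(0)$ are surjective;*

(iii) *$f_n$ is injective on no neighborhood of $0$, but all elements of $Jf_n(0)$ are invertible.*

*Proof* Assertion (i) follows from $h\ge0=h(0)$ and Lemma 5.1 (i). In (ii) and (iii), the selections are, respectively,
$$(u,w)\mapsto(w+Ru,\,a(u))\quad\text{and}\quad(u,t,y)\mapsto(Ru,\,t+a(u),\,y),$$
with $(R,a)\in J\Phi(0)$. So Lemma 5.1 (i) applies again. The map in (ii) is not open because $h\ge0$. Finally, $f_n(z,-h(z),0)=(g(z),0,0)$, so (5.1) and homogeneity rule out local injectivity of $f_n$. □

The failure in (iii) cannot be repaired by choosing another set of matrices.

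**Theorem 5.3** *Consider rules that assign to every Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ a set $\mathcal Jf$ of $n\times n$ matrices, in such a way that:*

(a) *$\mathcal J(f+A)=\mathcal Jf+A$ for every linear map $A$;*

(b) *$f$ is Lipschitz invertible at $0$ if and only if every element of $\mathcal Jf$ is invertible.*

*Such a rule exists if and only if $n\le2$. For $n\ge3$, none exists even on the class of continuous piecewise linear maps.*

*Proof* For $n\le2$, take $\mathcal Jf=Jf(0)$ and use Remark 2.3 and Theorem 4.3.

Let $n\ge3$, and let $\mathcal C\subset\mathbb R^{2n}$ be the graph of $D^Cf_n(0)$. We first prove a separation property:

$(*)$ *if $q=(q',q'')\in(\mathbb R^n\times\mathbb R^n)\setminus\mathcal C$ and $q'\ne0$, then there is a linear map $A$ such that $Aq'=q''$ and $f_n-A$ is Lipschitz invertible at $0$.*

To a point $((u,t,y),(v,t',y'))\in\mathbb R^{2n}$ assign the linear coordinates
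$$w=\Lambda^{-1}(u,v,t'-t),\qquad\nu=(t,y),\qquad\eta=y'-y .$$
In these coordinates, $\mathcal C=\Gamma\times\mathbb R^{n-2}\times\{0\}$. We choose a linear map $\pi_0:\mathbb R^5\to\mathbb C$ with $\Gamma\cap\ker\pi_0=\{0\}$, and a linear functional $\alpha$ with $\alpha(q)=1$, as follows.

- If $\eta(q)\ne0$, take $\pi_0w=\sum w_j\zeta^j$ and let $\alpha$ depend only on $\eta$.
- If $\eta(q)=0$, then $w(q)\notin\Gamma$. Take $\pi_0$ from Lemma 5.1 (iii), with $\pi_0w(q)=0$, and let $\alpha$ depend only on $w$.

Define linear maps from $\mathbb R^{2n}$ to $\mathbb C\times\mathbb R^{n-2}$ by
$$\Pi_0(w,\nu,\eta)=(\pi_0w,\nu),\qquad\Pi=\Pi_0-\alpha(\cdot)\,\Pi_0q .$$
Then $\Pi q=0$ and $\mathcal C\cap\ker\Pi=\{0\}$. Indeed, in the first case $\Pi=\Pi_0$ on $\mathcal C$. In the second case, on $\mathcal C\cap\ker\Pi$ the first component gives $w=0$, and then the second gives $\nu=0$.

Since $\dim\ker\Pi\ge n$, there are linearly independent vectors $q,q_2,\dots,q_n$ whose span meets $\mathcal C$ only at $0$. As $\mathcal C$ is a closed cone, this persists under small perturbations of $q_2,\dots,q_n$. Because $q'\ne0$, we can therefore arrange that the projections of these vectors on the first factor $\mathbb R^n$ form a basis. Their span is then the graph of a linear map $A$ with $Aq'=q''$.

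By compactness, there is $c>0$ with $|x''-Ax'|\ge c|x'|$ for all $(x',x'')\in\mathcal C$. Every chord of the graph of $f_n$ lies in $\mathcal C$. Hence $f_n-A$ is injective with a Lipschitz inverse, and it is open by invariance of domain. This proves $(*)$.

Suppose now that $\mathcal J$ satisfies (a) and (b) for piecewise linear maps, and let $T\in\mathcal Jf_n$. If $(u,Tu)\notin\mathcal C$ for some $u$, then $u\ne0$, and $(*)$ gives $A$ with $Au=Tu$ such that $f_n-A$ is Lipschitz invertible. By (a), the singular matrix $T-A$ belongs to $\mathcal J(f_n-A)$, contrary to (b).

Hence $\mathcal Jf_n\subset Jf_n(0)$. By Proposition 5.2 (iii), all elements of $\mathcal Jf_n$ are invertible, although $f_n$ is not locally injective. This contradicts (b). □

## 6 The Fermat rule for ℓ-weak minima

In this section $K$ is solid. For nonempty sets $A,A'\subset Y$, one writes $A\prec^\ell_KA'$ if $A'\subset A+\operatorname{int}K$. A point $\bar x$ is a *local ℓ-weak minimum* for $F$ if, for $x$ near $\bar x$, the relation $F(x)\prec_K^\ell F(\bar x)$ implies $F(\bar x)\prec_K^\ell F(x)$. For a function $f$, this means that $f(x)-f(\bar x)\notin-\operatorname{int}K$ near $\bar x$. As usual, $\operatorname{WMin}(A,K)=A\setminus(A+\operatorname{int}K)$.

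**Theorem 6.1** *Let $Y$ be finite dimensional. Suppose that $\operatorname{Epi}F(x)=f(x)+A$ near $\bar x$, where $A\subset Y$ is a fixed set and $f$ is Lipschitz around $\bar x$. Let $\bar x$ be a local ℓ-weak minimum for $F$, with $\operatorname{WMin}(F(\bar x),K)\ne\emptyset$. Then there is a pair $(y^*,T)$, matched at $\bar x$ for $f$, such that*
$$y^*\in K^+\setminus\{0\},\qquad y^*\circ T=0.\tag{6.1}$$
*If the nonsmooth rank of $f$ at $\bar x$ is at most two, then (6.1) holds with some $T\in Jf(\bar x)\subset\partial^CF(\bar x)$.*

*Proof* Suppose that $f(x)-f(\bar x)\in-\operatorname{int}K$ for some $x$ near $\bar x$. Then
$$F(\bar x)\subset f(x)+A+\operatorname{int}K=F(x)+\operatorname{int}K .$$
By minimality, $F(x)\subset F(\bar x)+\operatorname{int}K$. Hence $F(\bar x)\subset F(\bar x)+\operatorname{int}K$, which is excluded by hypothesis.

Fix $e\in\operatorname{int}K$, and put
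$$C=\{y^*\in K^+\mid y^*(e)=1\},\qquad\varphi(y)=\max_{y^*\in C}y^*(y-f(\bar x)).$$
The function $\varphi$ is negative exactly on $f(\bar x)-\operatorname{int}K$, and $\partial\varphi(f(\bar x))=C$. So $\varphi\circ f$ has a local minimum at $\bar x$, and Theorem 3.3 applies with $x^*=0$. The inclusion $Jf(\bar x)\subset\partial^CF(\bar x)$ follows from
$$\operatorname{Epi}F(x+tu)=\operatorname{Epi}F(x)+t\Delta_tf(x;u).\qquad\square$$

**Theorem 6.2** *Let $Y$ be a normed space ordered by a closed convex pointed solid cone $K$. The following assertions are equivalent:*

(i) *for every normed space $X$, every Lipschitz function $f:X\to Y$ and every local ℓ-weak minimum $\bar x$ for $f$, there are $T\in\partial^Cf(\bar x)$ and $y^*\in K^+\setminus\{0\}$ with $y^*\circ T=0$;*

(ii) *$\dim Y\le2$.*

*Proof* The implication (ii)$\Rightarrow$(i) is Theorem 6.1 with $A=K$.

Let $\dim Y\ge3$. Since $K$ is closed and pointed, $K^+$ separates the points of $Y$. So it contains linearly independent elements $y_1^*,y_2^*,y_3^*$. Put $y_0^*=y_1^*+y_2^*+y_3^*$ and $Q=y_1^*+iy_2^*:Y\to\mathbb C$. Then
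$$|Qk|\le y_0^*(k),\quad\forall k\in K.\tag{6.2}$$
Let $\iota$ be a linear right inverse of the surjection $(Q,y_0^*):Y\to\mathbb C\times\mathbb R$. On $X=\mathbb C\times\ker y_0^*$ define
$$f(z,w)=w+\iota\big(g(z),\tfrac13h(z)\big).$$
We have $y_0^*\circ f\ge0$ and $f(0)=0$, so $0$ is an ℓ-weak minimum. The difference quotients of $f$ in a fixed direction form a relatively compact set. Hence Definition 2.1 gives
$$D_+^C\operatorname{Epi}f(0)(u,w)=\{w+\iota(v,s/3)\mid(v,s)\in D^C\Phi(0)(u)\}-K.\tag{6.3}$$

Suppose that $T\in\partial^Cf(0)$, $y^*\ne0$ and $y^*\circ T=0$. Applying (6.3) to $(0,\pm w)$ and using pointedness, we get $T(0,w)=w$. Thus $y^*$ vanishes on $\ker y_0^*$, and consequently $y^*_0\circ T=0$.

Put $Ru=QT(u,0)$ and fix $u\in\mathbb C$. By (6.3),
$$T(u,0)=\iota(v,s/3)-k,\qquad\text{with }(v,s)\in D^C\Phi(0)(u),\ k\in K.$$
Then $y_0^*(k)=s/3$, and (6.2) gives $|v-Ru|\le s/3$. In the same way, there is $(v',s')\in D^C\Phi(0)(-u)$ with $|v'+Ru|\le s'/3$. In particular, $s,s'\ge0$.

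Since $(-v',-s')\in D^C\Phi(0)(u)$, Lemma 5.1 (ii) yields
$$s+s'\le2|v+v'|\le\tfrac23(s+s').$$
Hence $s=0$ and $v=Ru$. As $u$ was arbitrary, $(R,0)\in J\Phi(0)$, which contradicts Lemma 5.1 (i). □

**Remark 6.3** With $T\in Jf(\bar x)$, condition (6.1) implies that $0$ belongs to the classical Clarke subdifferential of $y^*\circ f$. It is strictly stronger, since it fails at the origin in Example 4.4, where the classical condition holds. On the other hand, by Theorem 3.3 it excludes no more points than Mordukhovich's condition $0\in\partial(y^*\circ f)(\bar x)$ when the nonsmooth rank is at most two. What is new is that this scalar condition is realized by a linear selection of the unconvexified derivative.

**Example 6.4** Let $K=\mathbb R^2_+$. Theorem 6.1 covers $F=F_1\times F_2$, where $F_1,F_2:X\rightrightarrows\mathbb R$ are Lipschitz with nonempty compact values. Indeed, one takes $f=(\min F_1,\min F_2)$ and $A=K$.

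Some restriction on the values is necessary. The point $0$ is a local ℓ-weak minimum for $F(x)=\{(x,1),(1,0)\}$, $x\in\mathbb R$. Every $v\in D^C_+\operatorname{Epi}F(0)(u)$ satisfies both $v\le(u,0)$ and $v\le0$. Taking $u=\pm1$, we see that $\partial^CF(0)=\emptyset$.

## 7 Concluding remarks

For Lipschitz maps with finite dimensional values and nonsmooth rank at most two, the construction of [6] gives a chain rule and a Fermat rule without any convexification. It also gives an open mapping theorem on Banach spaces and an exact inverse function theorem in $\mathbb R^n$. All four statements fail at rank three. For the inverse function theorem, the failure extends to every generalized Jacobian that commutes with the addition of linear maps.

Some questions remain open. Our examples do not decide whether, for an arbitrary Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with $n\ge3$, invertibility of all elements of $Jf(\bar x)$ still implies openness. We also do not know the smallest dimension of $X$ in which the Fermat rule fails. For finite dimensional $Y$, the example in Theorem 6.2 has $\dim X=\dim Y+1$.
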